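# ON ORDERING FOR MAXIMUM HOMOGENEITY

Claude

*Autonomous unpublished manuscript*

If multivariate observations are arranged in a single file and only consecutive ones may be grouped, how much homogeneity must be lost? The loss is measured by the ratio of the sum of squares within groups to its unrestricted minimum for $G$ groups. For the best linear index, chosen after seeing the data, the worst-case loss is of exact order $G^3$, already in the plane. For the best random ordering of $d$-dimensional space ($d\ge2$), drawn without seeing the data, the median loss on the worst weighted data is of exact order $G\min(d,\log G)$. Allowing $t$ extra groups, up to a small constant fraction of $G$, divides the second order by $t+1$ and leaves the first unchanged.

## 1. INTRODUCTION

Fisher [7] showed how to find the most homogeneous grouping of elements that have been placed in a complete order. For multivariate data he proposed to obtain the order from a single index, such as the first principal component. His recursion needs only that the criterion be additive over groups, so it can be used with any ordering and with the full multivariate sum of squares. Wu [15], for example, used it in this way along the principal axis. Any loss is then due to the ordering alone.

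The problem studied here is to determine how small that loss can be made. Let $K$ elements be given, with distinct positions $a_i\in\mathbb R^d$ and positive weights $w_i$. Elements that happen to coincide are combined by adding their weights. The *squared distance* of a partition is

$$D=\sum_{i=1}^K w_i|a_i-\bar a_i|^2, \tag{1}$$

where $\bar a_i$ is the weighted mean of the group containing element $i$. Let $D_G$ be its minimum over all partitions into at most $G$ groups, that is, the $k$-means optimum with $k=G$. For an ordering $\prec$, let $D_H^\prec$ be its minimum over *contiguous* partitions into at most $H$ groups, each group consisting of consecutive elements. The *loss* with $t$ extra groups is $D^\prec_{G+t}/D_G$.

Orderings that may depend arbitrarily on the data can keep the loss bounded, even for all $G$ at once, by following a good hierarchical grouping [11]. Such an ordering presupposes that the multivariate problem has been approximately solved. The orderings used to avoid solving it give rise to two problems.

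1. In the *linear problem* the elements are sorted by a nonconstant linear function, which may depend on the data and on $G$.
2. In the *a priori problem* a total ordering of all of $\mathbb R^d$ is drawn at random, independently of the data. It is arbitrary, except that the event $x\prec y$ must be jointly measurable in $x$, $y$ and the random outcome. Randomly shifted space-filling curves are examples.

Put

$$L=\min(d,\ln G).$$

It will be shown that for $d\ge2$ the answers are of order $G^3$ and $GL/(t+1)$ respectively, the latter for $t$ up to a small constant fraction of $G$. Thus, in the worst case, a suitable ordering drawn blindly is much better than the best linear index chosen with full knowledge of the data.

The closest earlier guarantee appears to be that of Charikar, Henzinger, Hu, Vötsch and Waingarten [4]. They group along a random line and obtain a factor $G^4$, apart from logarithms. Makarychev, Makarychev and Razenshteyn [12] show that a number of random linear indexes of order $\log G$ gives a constant factor, but several indexes do not supply an ordering. Threshold trees [6], [13] show a similar exchange between loss and extra groups, but they are built from known centers. Orderings fixed in advance have been studied for the travelling salesman problem since Platzman and Bartholdi [14]. No sharp bound for either of the present problems is known to the writer.

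Throughout, $G\ge2$. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

## 2. THE LINEAR PROBLEM

> *Theorem 1.* (a) For any data in any dimension, sorting by a standard normal linear index gives $D_G^\prec\le160\,G^3D_G$ with probability at least $2/3$.
>
> (b) For every $G\ge11$ and $H\ge G$ there are data in the plane, with unit weights and $D_G>0$, for which every nonconstant linear index gives $D_H^\prec\ge c_0G^3D_G$, however ties are broken. The first principal component may be made to account for a share of the total variance arbitrarily close to one.

Consider first the example for (b). Put $n=\lfloor(G-3)/8\rfloor$, $M=2H$ and $s=1/(Mn^2)$. Place elements in a lower row at

$$(i/n+ks,\ 0),\qquad -n\le i\le n,\quad 0\le k<M,$$

and in an upper row at

$$(ks,\ 1/2),\qquad 0\le k<2nM.$$

Add a disjoint translate of this configuration with its two coordinates interchanged. Finally add one remote element. As it recedes, the share of the first principal component tends to one.

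The four rows divide into $8n+2$ runs of $M$ points with spacing $s$. Using these runs and the remote element as groups gives

$$D_G\le\frac{(8n+2)M}{12n^4}. \tag{2}$$

By symmetry and rescaling, the index may be taken to be $x+my$ with $|m|\le1$. Choose the lower run with $i=\lceil nm/2\rceil$. Each of its index values $v$ lies in $[m/2,\ m/2+2/n)$, so some upper element has its index value in $(v-s,v]$. This produces $M$ pairs of elements, lying in disjoint intervals of index values.

A point of division can separate at most one of these pairs. Hence at least $M/2$ pairs remain intact in any contiguous partition into at most $H$ groups. The members of a pair are at least $1/2$ apart, so an intact pair contributes at least $1/8$ to (1), wherever its group mean lies. Thus $D_H^\prec\ge M/16$, and by (2) the loss is at least $3n^3/40$. This proves (b).

For (a), let $g$ be the normal vector defining the index. Call the distinct means of an optimal partition *centers*, and assign each element to the center nearest to it in index value. The resulting partition is contiguous.

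Suppose an element $x$ has optimal center $c$ and is assigned to $c'\ne c$. Put $e=x-c$, and let $v_{cc'}$ be the unit vector along $c-c'$. Since $|g\cdot(c-c')|\le2|g\cdot e|$,

$$|x-c'|^2\le2|e|^2+8\,\frac{(g\cdot e)^2}{(g\cdot v_{cc'})^2}. \tag{3}$$

Let $B$ be the event that $|g\cdot v_{cc'}|\ge1/(2G^2)$ for all pairs of centers. A union bound gives $\Pr(B)\ge0.8$. For a unit vector $v$, resolving $e$ along and across $v$ gives

$$E\left[\frac{(g\cdot e)^2}{(g\cdot v)^2};\ |g\cdot v|\ge\frac1{2G^2}\right]\le|e|^2\max\left(1,\frac{4G^2}{\sqrt{2\pi}}\right)\le2G^2|e|^2.$$

Sum the last term of (3) over the at most $G-1$ choices of $c'$, and then sum over elements with their weights. The result is $E[D_G^\prec;B]\le16G^3D_G$. Markov's inequality completes the proof.

## 3. THE A PRIORI PROBLEM

A small example shows why chance must enter. Let $N\ge2$, and let $p_k$ be the point of the unit circle at angle $\pi k/N$. Move a pair of opposite points around the circle by the steps

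$$(p_k,p_{k+N})\to(p_{k+1},p_{k+N})\to(p_{k+1},p_{k+N+1}),\qquad 0\le k<N. \tag{4}$$

After these $2N$ steps the two points have changed places. For any ordering, therefore, there is a step at which the stationary point comes between the old and new positions of the moving point.

Take those three points as data, with unit weights and $G=2$. The two close points cannot form a group by themselves, and the loss is of order $N^2$. So no deterministic ordering has a bounded loss. For a random ordering, one of the $2N$ triples is bad with probability at least $1/(2N)$, so the expected loss is not bounded either. The appropriate quantities are the quantiles of the loss.

> *Theorem 2.* Let $d\ge2$ and let $t$ be an integer with $0\le t\le c_0G$. For every a priori ordering of $\mathbb R^d$ there are weighted data, with $D_G>0$, such that
> $$\Pr\left(D^\prec_{G+t}\ge c_0\frac{GL}{t+1}\,D_G\right)\ge\frac34.$$

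By Fubini's theorem it suffices to construct random data for which the assertion holds against every fixed measurable ordering. It may be assumed that $t+1\le10^{-6}G$. Indeed, for small enough $c_0$ the only other case is $t=0$ with $G$ bounded, and there a loss of at least one suffices.

The data will consist of *heavy elements*, called hosts and markers, and one *satellite* of weight one for each host. Remote heavy elements are added until there are exactly $G$ distinct heavy positions. Then $D_G$ is at most the sum of the squared distances from satellites to their hosts.

For a given $\Delta>0$, call a satellite *stranded* if

- a marker comes strictly between it and its host in the ordering, and
- it is at distance at least $\Delta$ from every other element except possibly its host.

The heavy weight is chosen to be at least one, and so large that any group containing two heavy positions has squared distance exceeding $G\Delta^2$.

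> *Stranding Lemma:* If $Z$ satellites are stranded, then $D^\prec_{G+t}\ge(Z-t)\Delta^2/4$.

To prove this, one may suppose that the heavy positions lie in $G$ different groups. No stranded satellite is then with its host, and at most $t$ of them are alone. A group of total weight $W$ has squared distance

$$\frac1{2W}\sum_{i,j}w_iw_j|a_i-a_j|^2.$$

If $i$ is a stranded satellite that is not alone, its terms total at least $\Delta^2(W-1)/(2W)\ge\Delta^2/4$. The lemma follows.

*The case of bounded $L$.* Put $N=\lfloor G/(100(t+1))\rfloor$, and take $\lfloor G/2\rfloor$ widely separated unit circles. On each, independently, choose one of the $2N$ steps (4) uniformly. The old and new positions of the moving point become a host and its satellite. The stationary point becomes a marker.

With $\Delta=1$, the number $Z$ is a sum of independent indicators, with mean $\mu\ge G/(6N)\ge16(t+1)$. Chebyshev's inequality gives $Z\ge8(t+1)$ with probability at least $3/4$. Also $D_G\le G\pi^2/N^2$. The loss is therefore at least a constant times $G/(t+1)$. This proves the theorem whenever $L$ is below any fixed constant.

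*The case of large $L$.* Put $q=\lfloor L\rfloor$, assumed to exceed a sufficiently large absolute constant, and set

$$n=\lfloor e^{q/20}\rfloor,\qquad \theta=\frac{10^6(t+1)}{G\sqrt q}\le\frac1{\sqrt q},\qquad \Delta=\frac{\sqrt q}4.$$

Let $\gamma$ be the standard normal distribution on $\mathbb R^q$. Draw $n$ markers $y_1,\dots,y_n$ independently from $\gamma$. Let $P$ be the nearest-point projection onto the convex set

$$\Omega=\{x:\ x\cdot y_i/|y_i|\le\sqrt q/2\ \text{ for all } i\}.$$

Draw $n$ independent pairs $(g,g')$ of standard normal vectors, with correlation $\cos\theta$ in each coordinate. Each pair gives a host $Pg$ and its satellite $Pg'$.

Make $\lfloor G/(2n)\rfloor$ independent copies of this configuration, so that there are at least $G/4$ hosts in all. Translate them so far apart in $\mathbb R^d$ that, with probability at least $0.99$, elements of different copies are at least $\Delta$ apart.

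Projection onto a convex set does not increase distances, and $E|g-g'|^2\le q\theta^2$. Hence, with probability at least $0.95$,

$$D_G\le10\,Gq\theta^2=10^{13}(t+1)^2/G. \tag{5}$$

Within one copy, let $E_k$ be the set of points of $\mathbb R^q$ preceded by exactly $k$ of its markers. Call the copy *good* if

$$|y_i|\ge\tfrac34\sqrt q\ \text{ for all } i,\qquad \gamma(E_k)\le n^{-1/4}\ \text{ for all } k.$$

The standard inequality $\Pr(\chi_q^2\le sq)\le(se^{1-s})^{q/2}$, for $s<1$, shows that the first condition fails with probability at most $ne^{-q/15}$. Next, $E\sum_k\gamma(E_k)^2$ is the probability that two further independent points are adjacent in the ordering of all $n+2$ points. By exchangeability this is $2/(n+2)$. The second condition therefore fails with probability at most $2/\sqrt n$.

For large $q$, then, a copy is good with probability at least $0.99$, and at least half the copies are good with probability at least $0.98$. Fix markers for which this occurs.

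In a good copy every point of $\Omega$ is at least $\Delta$ from every marker. Since $1-\gamma(\Omega)\le ne^{-q/8}\le e^{-3q/40}$, each set $F=P^{-1}(E_k)$ has measure at most $e^{-q/100}$.

Borell's theorem [2] states that, among sets $F$ of given normal measure, $\Pr(g\in F,\ g'\in F)$ is greatest for a half-space when the correlation is nonnegative. A half-space $\{\xi>a\}$ of measure at most $e^{-q/100}$ has $a\ge\sqrt q/10$. Given $\xi>a$, the probability that $\xi\le a+\theta$ is at least

$$1-e^{-a\theta}\ge\theta\sqrt q/20.$$

If also an independent standard normal variable $\eta$ is below $-2$, which has probability above $1/50$, then $\xi\cos\theta+\eta\sin\theta\le a$. Consequently

$$\Pr(g\in F,\ g'\notin F)\ge\gamma(F)\,\theta\sqrt q/1000.$$

Summing over $k$ shows that each host in a good copy is separated from its satellite by a marker of that copy with probability at least $\theta\sqrt q/1000$.

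Given the markers, the number $Z_1$ of such pairs is a sum of independent indicators with mean $\mu\ge125(t+1)$. Thus $Z_1\ge\mu/2$ with probability at least $0.96$.

Let $Z_2$ count those of these pairs whose satellite is within $\Delta$ of a member of another pair in the same copy. A ball has greatest normal measure when centered at the origin, so every ball of radius $\Delta$ has measure at most $e^{-q/2}$. By independence of the pairs,

$$EZ_2\le2n\,(e^{-3q/40}+e^{-q/2})\,\mu\le0.01\mu.$$

Thus $Z_2\le\mu/4$ with probability at least $0.96$.

The failure probabilities add to $0.16$. Outside these failures, (5) holds and $Z\ge Z_1-Z_2\ge2(t+1)$. The lemma gives $D^\prec_{G+t}\ge(t+1)q/64$, and comparison with (5) proves Theorem 2.

## 4. A METHOD OF ORDERING

For each integer *level* $h$, put $\sigma_h=2^h$, and let $\varphi_h$ be the normal density on $\mathbb R^d$ with mean zero and covariance $\sigma_h^2I$. Independently at each level, take a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. Its points $p=(z,u)$ will be called *sites*. The *price* of a site at $x$ is

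$$b_p(x)=u/\varphi_h(z-x). \tag{6}$$

Let $p_h(x)$ be the cheapest site of level $h$ at $x$, ties being broken by $u$. To compare two points, find the highest level at which their sites differ, and put first the point whose site has the smaller $u$. If their sites never differ, compare their coordinates lexicographically.

> *Theorem 3.* This rule almost surely defines a total ordering of $\mathbb R^d$. For any fixed weighted data, any $G\ge2$, any integer $0\le t<G$ and any $\lambda>0$,
> $$\Pr\left(D^\prec_{G+t}>\lambda D_G\right)\le C\sqrt{\frac{GL}{(t+1)\lambda}}. \tag{7}$$

The rule involves neither the data, nor $G$, nor $t$. Its median loss is at most $CGL/(t+1)$, which matches Theorem 2. In particular, for small $\varepsilon\ge1/G$, an increase of $\varepsilon G$ in the number of groups reduces the best possible order to $L/\varepsilon$.

Several ingredients are borrowed. The selection (6) is the Poisson functional representation of Li and El Gamal [10]. Its use as a coupling is studied in [1], and a version with many scales appears in [9]. Nested random partitions of Euclidean space are used in [3] and elsewhere. Their known weakness for squared distances is that a rare cut close to a center is very expensive [5]. Repeating such a center on both sides of the cut is an idea of Makarychev and Shan [13].

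The additional step needed here is to count the repetitions without paying separately for each center at each level. This is done by counting cells that would acquire a center if their prices were slightly reduced. Their expected number is obtained by a change of variable in $u$. The proof is in the Appendix.

## 5. GENERALIZATION

Theorems 1(b) and 2 concern the best contiguous partition. They therefore apply to every method of choosing the points of division, including Fisher's method of grouping the index values themselves. The weights in Theorem 2 may be taken to be integers and read as frequencies.

Some questions are left open. The constants have not been optimized, and those in the lower bounds are very small. The a priori problem is not settled when the number of groups allowed is a large multiple of $G$. Also, (7) holds for each fixed set of data and each $G$. It does not assert that one realization of the ordering serves all data, which the example of Section 3 shows to be impossible.

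## APPENDIX: PROOF THAT THE ORDERING ATTAINS THE BOUND

The Mecke formula [8, Theorem 4.1] will be used several times. For a Poisson process $\Phi$ of unit intensity and a nonnegative measurable function $f$, it states that

$$E\sum_{p\in\Phi}f(p,\Phi\setminus\{p\})=\int Ef(p,\Phi)\,dp.$$

### A. A single level

Suppress the level, and rescale so that $\sigma=1$. On a bounded set $B$, the expected number of sites whose price is somewhere below $b$ is $b\int\sup_{x\in B}\varphi(z-x)\,dz$, which is finite. So almost surely a cheapest site exists at every point.

For fixed $x$, the pairs $(z,b_p(x))$ form a Poisson process of intensity $\varphi(z-x)\,dz\,db$. The least price $T_x$ is therefore exponential with mean one. It is almost surely attained only once, and the location $z$ of the winning site has density $\varphi(z-x)$.

Define the *excess* of a site at $y$ by

$$s_p(y)=\ln\bigl(b_p(y)/T_y\bigr)\ge0.$$

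> *Single-Level Lemma:* Let $|x-y|=r$, and let $\Gamma$ be a fixed set of at most $G$ points.
>
> (i) $\Pr(p(x)\ne p(y))\le r$, and $\Pr(p(x)=p(y))\le e^{-r^2/8}$.
>
> (ii) If $r\le1$ and $\eta>0$, then $\Pr(s_{p(x)}(y)>\eta)\le Cr^3/\eta^2$.
>
> (iii) Let $M$ be the greatest value of $|x-c|$ among $c\in\Gamma$ with $s_{p(x)}(c)\le1$, or zero if there is none. Then $EM^2\le CL$.

*Proof of (i).* By the Mecke formula, the probability that the highest price on $B$ of some site is below the lowest price on $B$ of every other site is

$$\frac{\int\inf_{x\in B}\varphi(z-x)\,dz}{\int\sup_{x\in B}\varphi(z-x)\,dz}. \tag{8}$$

For $B=\{x,y\}$ this equals $(1-v)/(1+v)$, where $v\le r/\sqrt{2\pi}$ is the total variation distance between the two normal distributions. The first inequality follows. For the second, the two winning locations can agree with probability at most

$$\int\min(\varphi(z-x),\varphi(z-y))\,dz\le\int\sqrt{\varphi(z-x)\varphi(z-y)}\,dz=e^{-r^2/8}.$$

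*Proof of (ii).* By the Mecke formula the probability equals

$$\int E\bigl(\varphi(z-x)T_x-e^\eta\varphi(z-y)T_y\bigr)_+\,dz=E\,T_x\,(1-e^{\eta-V})_+.$$

On the right, $z$ is independent of the process and has density $\varphi(z-x)$, and

$$V=\ln\frac{\varphi(z-x)}{\varphi(z-y)}+\ln\frac{T_x}{T_y}.$$

If $z'$ is the location of $p(y)$, then $T_x/T_y\le\varphi(z'-y)/\varphi(z'-x)$. Thus $V$ is at most a sum of two normal variables, each with mean $r^2/2$ and variance $r^2$. Since $(1-e^{\eta-V})_+\le V_+^3/\eta^2$, the Cauchy–Schwarz inequality gives (ii).

*Proof of (iii).* For a fixed $c$, the Mecke formula gives

$$\Pr(s_{p(x)}(c)\le1)=\int E\min\bigl(\varphi(z-x)T_x,\ e\,\varphi(z-c)T_c\bigr)\,dz\le2e^{-|x-c|^2/8},$$

on bounding the minimum by the geometric mean. Hence $\Pr(M>\rho)\le2Ge^{-\rho^2/8}$, and $EM^2\le C\ln G$.

It remains to show that $EM^2\le Cd$. The function $s_p$ is a supremum of affine functions, and so is convex. If $M>\rho$, there is consequently a point $y$ with $|y-x|=\rho$ and $s_{p(x)}(y)\le1$. Choose in advance a net of at most $17^d$ points on this sphere, with mesh $\rho/8$. Let $y_0$ be a net point within $\rho/8$ of $y$.

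Except with probability $(17^d+1)2^{d/2}e^{-\rho^2/64}$, the point $x$ and all the net points lie within $\rho/4$ of their own winning locations. In that event apply the identity

$$\ln b_p(y)-\ln b_p(x)=\tfrac12|y-x|^2-(z-x)\cdot(y-x),$$

first to $p(x)$, and then to $p(y_0)$ with $y_0$ in place of $x$. It gives

$$\ln b_{p(x)}(y)\ge\ln T_x+\rho^2/4,\qquad \ln T_y\le\ln T_{y_0}+5\rho^2/128.$$

Therefore $\ln(T_{y_0}/T_x)\ge\rho^2/5-1$. For any two unit exponential variables, the probability that their ratio is at least $e^a$ is at most $2e^{-a/2}$. Summing over the net gives $\Pr(M>\rho)\le C^de^{-\rho^2/64}$, and so $EM^2\le Cd$. The lemma is proved.

For a ball of radius $\rho\le1$, the ratio (8) is at least one minus a multiple of $\rho$, the multiple depending only on $d$. By rescaling and the Borel–Cantelli lemma, almost surely each bounded set has a single site at every sufficiently high level. The rule of Section 4 is thus a well-defined lexicographic ordering.

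### B. Counting addresses

If $D_G=0$, then $K\le G$ and (7) is trivial. Otherwise let $\Gamma$ be the set of centers of an optimal partition. Let $\Gamma_j$ consist of those centers that have another center at a distance in $[\sigma_j,2\sigma_j)$.

Fix a top level $J$, which will later tend to infinity. An *address* of level $j\le J$ is a sequence $\tau=(p_J,\dots,p_j)$ of sites, one from each of these levels. Its *parent* $\tau'$ omits $p_j$, and the empty sequence is the root. The address of a point $x$ at level $j$ is $(p_J(x),\dots,p_j(x))$.

For $\beta\ge0$ put

$$F_\beta(\tau)=\{c\in\Gamma:\ s_{p_h}(c)\le\beta\,2^{j-h}\ \text{ for } j\le h\le J\}.$$

Almost surely, $F_0(\tau)$ is the set of centers having address $\tau$. Also $F_\beta(\tau)\subseteq F_\beta(\tau')$.

Call $\tau$ *$\beta$-active* if $F_\beta(\tau)$ is nonempty and at least one of the following holds:

(a) $F_{\beta/2}(\tau')$ has diameter at least $\sigma_j$;

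(b) $F_\beta(\tau)$ meets $\Gamma_j$.

Let $N_\beta$ be the number of $\beta$-active addresses at all levels $j\le J$. Every $0$-active address is $\beta$-active.

> *Counting Lemma:* $EN_0\le19G$, and $EN_\beta\le e^{2\beta}EN_0$.

*Proof of the first inequality.* Consider condition (a) with $\beta=0$. The sets $F_0(\tau)$ form successively finer partitions of $\Gamma$. Fewer than $G$ addresses have their centers split at the next level, and together these have fewer than $2G$ occupied children.

Suppose the centers at an address of level $j+1$ have diameter at least $\sigma_j$. By (i), conditionally on the levels above $j$, they split at level $j$ with probability at least $1-e^{-1/8}>1/9$. The expected number of such addresses is therefore at most $9G$. Each one that does not split has just one occupied child. So condition (a) contributes at most $11G$ in expectation.

For condition (b), take a minimum spanning tree of $\Gamma$. At level $j$ retain the edges shorter than $\sigma_j$. Let $\ell_j$ be their total length and $n_j$ the number of components. Summing a geometric series for each edge gives

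$$\sum_j\ell_j/\sigma_j\le2G.$$

A component meeting $\Gamma_j$ contains a center with a partner at a distance in $[\sigma_j,2\sigma_j)$. If the partner is in the same component, that component has length at least $\sigma_j$. If not, the component merges with another at level $j+1$. At most $\ell_j/\sigma_j+2(n_j-n_{j+1})$ components therefore meet $\Gamma_j$, and the sum over $j$ is at most $4G$.

The number of level-$j$ addresses occupied by these components is at most their number, plus the number of retained edges whose ends have different addresses. By (i), summed over levels $h\ge j$, the latter number has expectation at most $2\ell_j/\sigma_j$. Condition (b) thus contributes at most $8G$.

*Proof of the second inequality.* Fix $j$, and apply the Mecke formula at each of the independent levels $j,\dots,J$. The expected number of $\beta$-active addresses of level $j$ becomes an integral over added sites $(z_h,u_h)$.

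Whether the added address is $\beta$-active is determined by which of the inequalities

$$u_h\exp(-\beta2^{j-h})\le\varphi_h(z_h-c)\,T_{h,c},\qquad c\in\Gamma,\quad j\le h\le J,$$

hold, where $T_{h,c}$ is the least price at $c$ before the addition. The same inequalities with $h>j$ determine $F_{\beta/2}(\tau')$. The substitution $u_h=u_h'\exp(\beta2^{j-h})$ therefore turns the integrand into that for $\beta=0$. Its Jacobian is at most $e^{2\beta}$. Summation over $j$ completes the proof.

### C. The contiguous partition

Fix $0<\delta\le1$. Call the address $\tau$ of an element *spare* if it is $2\delta$-active, $F_0(\tau)$ is empty, and $F_\delta(\tau)$ is nonempty. A spare address is not $0$-active. The number $N^*$ of spare addresses therefore satisfies

$$EN^*\le19G(e^{4\delta}-1)\le CG\delta. \tag{9}$$

Let $B_J$ be the event that all elements and centers share a site at every level $h\ge J-1$. By (i), $\Pr(B_J)\to1$. Suppose that $B_J$ occurs.

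Form the tree of addresses of the elements and centers. Continue it down to a level that is below every spare address and at which distinct points have distinct addresses. Such a level exists almost surely. Order the children of each node by $u$, so that the leaves appear in the ordering of Section 4.

Put a *flag* on the leaf of each center, labelled by that center. To each spare address $\tau$ attach an extra flagged leaf, labelled by a member of $F_\delta(\tau)$. Since these sets grow on passing to a parent, every flag below a node $\tau$ has its label in $F_\delta(\tau)$.

The leaves can be divided into intervals, with one flag in each, so that *every leaf receives a flag from the smallest subtree that contains both that leaf and some flag*. This follows by induction on the tree. At a node, divide the child subtrees that contain flags. Then append each remaining child subtree to the preceding interval within the node, or to the first interval if there is no preceding one.

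Restricted to the elements, this is a contiguous partition into at most $G+N^*$ groups. Its squared distance is at most the weighted sum of squared distances from elements to their labels.

### D. The distance to a label

Fix an element $x$. Let $c$ be its nearest center, put $r=|x-c|$, and let $c'$ be its label. If $r=0$, then $c'=c$. Suppose that $r>0$ and $c'\ne c$.

Let $j_0$ be the highest level at which the subtree at the address of $x$ has no flag. On $B_J$ one has $j_0\le J-2$. Define $k$ by $\sigma_k\le|c-c'|<2\sigma_k$, so that $c\in\Gamma_k$. Put $j=\min(j_0,k)$, and let $\tau$ be the address of $x$ at level $j$. Its subtree has no flag, so $F_0(\tau)$ is empty and $\tau$ is not spare.

It follows that $c\notin F_\delta(\tau)$. For suppose the contrary.

- If $j=k$, then $\tau$ is $2\delta$-active by condition (b).
- If $j=j_0<k$, then $c$ and $c'$ both belong to $F_\delta(\tau')$, and $\tau$ is $2\delta$-active by condition (a).

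In either case $\tau$ would be spare. Hence, writing $S_h=s_{p_h(x)}(c)$, there is a level $h\ge j$ with $S_h>\delta2^{j-h}$.

Let $M_h$ be the quantity in (iii) for the point $x$ at level $h$. If $j=k$, then $|x-c'|\le r+2\sigma_j$. If $j=j_0$, then $c'\in F_\delta(\tau')$, and so $|x-c'|\le\min(M_{j+1},M_{j+2})$. In every case, including $c'=c$, on $B_J$

$$|x-c'|^2\le2r^2+\sum_j\sum_{h\ge j}\mathbf 1\{S_h>\delta2^{j-h}\}\left(8\sigma_j^2+\min(M_{j+1},M_{j+2})^2\right). \tag{10}$$

One of the levels $j+1$ and $j+2$ differs from $h$ and is independent of it. By (iii), the term $(j,h)$ therefore has expectation at most $CL\sigma_j^2\Pr(S_h>\delta2^{j-h})$.

By (i), these probabilities sum over $h\ge j$ to at most $2r/\sigma_j$. When $\sigma_j\ge r/\delta$, part (ii) bounds the same sum by

$$\sum_{h\ge j}C\left(\frac r{\sigma_h}\right)^3\frac{4^{h-j}}{\delta^2}\le\frac{Cr^3}{\sigma_j^3\delta^2}.$$

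The right side of (10) thus has expectation at most

$$2r^2+CL\left(\sum_{\sigma_j<r/\delta}r\sigma_j+\sum_{\sigma_j\ge r/\delta}\frac{r^3}{\sigma_j\delta^2}\right)\le\frac{CLr^2}\delta. \tag{11}$$

The weighted sum of $r^2$ over the elements is at most $D_G$. Apply Markov's inequality to (9) and to the weighted sum of (11), and let $J\to\infty$. This gives

$$\Pr\left(D^\prec_{G+t}>\lambda D_G\right)\le\frac{CG\delta}{t+1}+\frac{CL}{\delta\lambda}.$$

Inequality (7) is trivial if $\lambda<GL/(t+1)$. Otherwise the choice $\delta=\sqrt{L(t+1)/(G\lambda)}$ satisfies $\delta\le(t+1)/G\le1$ and gives (7). Theorem 3 is proved.
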